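# Separating Community Effects from Common Shocks in Network Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the community network autoregression (CNAR) of Chen, Fan and Zhu, the network term has low rank and can be rewritten as extra latent factors. We determine how accurately it can be separated from common shocks whose number, strength and dynamics are unknown. We assume a stable transition matrix in a known linear space of fixed dimension. For CNAR this means a fixed number of known or exactly recovered communities. The idiosyncratic errors are independent, homoskedastic, sub-Gaussian and independent of the shocks.

We construct a confidence set with finite-sample coverage for all shocks with at most $R$ factors, and for all shocks whatsoever when the error variance is known. Consider CNAR with $N$ nodes, $T$ periods, $K$ communities and $M\le R$ Gaussian factors of strength $s$, whose loadings scatter normally around community means. As $N\to\infty$ and $\rho\to0$, the radius of the set is $O_p(\rho)$, where
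$$\rho=\frac1{\sqrt T}\Big(1+\frac{N}{sT}\Big)\Big(1+\frac{N}{s^2T}\Big)^{\ell-1}.$$
Here $\ell$ is an observability index, assumed finite and generically equal to $\lceil M/K\rceil$. In the worst case over community effects, no set that is valid for $M+1$ factors has a smaller order of radius. Pervasive factors therefore permit the rate $T^{-1/2}$, but not $(NT)^{-1/2}$. For factors of bounded strength, such sets can shrink if and only if $T\gg N^{2\ell/(2\ell+1)}$.

**KEY WORDS:** Network autoregression; Reflection problem; Weak factors; Honest confidence sets; Minimax rate.

## 1 Introduction

Suppose that a response is recorded at each of the $N$ nodes of a network for $T$ periods, and let $y_t\in\mathbb R^N$ hold the responses at time $t$. The nodes may move together because they influence one another, or because they receive the same shocks. The network autoregression (NAR) of X. Zhu et al. (2017) models the first mechanism. The CNAR model of Chen, Fan and Zhu (2020) includes both:
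$$y_t=UB_1U^\top y_{t-1}+\beta_2y_{t-1}+Z_{t-1}\gamma+\Lambda f_t+\sigma e_t. \tag{1.1}$$
The columns of $U\in\mathbb R^{N\times K}$ are normalized community indicators, $B_1$ is the community effect, and $f_t\in\mathbb R^M$ is latent. Those authors report the rate $(NT)^{-1/2}$ for a two-step estimator of $B_1$. They take the factors to be pervasive, serially uncorrelated and known in number.

These conditions carry the interpretation of $B_1$. As Remark 2 of their paper observes, the network term is itself a factor term, with loadings $UB_1$. Mlikota (2026) develops this link for general low-rank networks. Once $K$ further factors with free dynamics are allowed, every value of $B_1$ reproduces the data with the same idiosyncratic residuals. This is a dynamic form of the reflection problem of Manski (1993). It raises two questions. Can a community effect be established without trusting a model for the shocks? If so, how long must the series be, when $N$ may far exceed $T$?

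We answer both, for independent homoskedastic idiosyncratic errors that are independent of the shocks. Such shocks can only add variance to a linear function of the data, whereas feedback also removes variance from some linear functions. This leads to three results.

1. We construct a confidence set whose coverage requires only an upper bound on the number of factors. It applies to any stable network autoregression that is linear in a fixed number of parameters.
2. For CNAR with random loadings, its radius has the order $\rho$ displayed in the abstract. The procedure is not told $M$, $s$ or $\ell$.
3. In the same design, a community effect of size a small multiple of $\min(1,\rho)$ can be imitated by a model with one more factor and no network effect. Hence the rate is optimal.

For one community and one, two or three generic factors of bounded strength, the critical series lengths are $N^{2/3}$, $N^{4/5}$ and $N^{6/7}$. Additional communities lower the exponent, because each supplies another view of the factors.

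The closest work concerns panels with interactive effects. Bai (2009) and Moon and Weidner (2017) admit low-rank regressors when the factors are strong and their number is known. Moon and Weidner (2015) allow that number to be overstated, for high-rank regressors. Y. Zhu (2019) obtains the rate $(NT)^{-1/2}$ without strong factors, for independent Gaussian errors and an exogenous regressor with a full-rank noise component. We use his criterion of validity on a large class and length on a smaller one. Armstrong, Weidner and Zeleneev (2022) give intervals that are robust to weak factors, under more general errors than ours. They require strict exogeneity and leave lagged outcomes open. Our regressors are lagged outcomes and have low rank, and the feedback is what makes inference possible.

Several ingredients have precedents. Graham (2008) identifies social interactions through variance restrictions, and Gabaix and Koijen (2024) use idiosyncratic shocks as instruments. Geiger et al. (2015) study identification of autoregressions with hidden components in fixed dimension. Our coverage argument is in the spirit of Anderson's (1955) inequality. We start from cross-sectional averages, as do Pesaran (2006) and Fan and Liao (2022). We then apply products of independent sample covariances, an idea related to the sublinear-sample moment estimators of Kong and Valiant (2018). The lower bound expands a score in orthogonal polynomials of the latent variables. It resembles the certificates of Sohn and Wein (2025) for low-degree estimators, but it applies to all procedures.

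### 1.1 Notation and organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The Schatten 4-norm is $\|X\|_4=\|X^\top X\|_F^{1/2}$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Linear maps between matrix spaces are identified with their matrices. Constants $C$, and the bounds implicit in $O_p$, depend only on quantities declared fixed.

Section 2 gives the model, Section 3 the procedure and Section 4 the theorems. Section 5 concludes. Appendix A proves the upper bounds and Appendix B the lower bound.

## 2 Network Autoregression with Unrestricted Common Shocks

### 2.1 Model and notations

We study
$$y_t=Gy_{t-1}+Z_{t-1}\gamma+\xi_t+\sigma e_t,\qquad 1\le t\le T, \tag{2.1}$$
where $y_0$ and $Z_{t-1}\in\mathbb R^{N\times p}$ are observed and $\xi_t$ is not. The *number of factors* is the dimension of the span of $\xi_1,\dots,\xi_T$. Let $\mathbb W$ be a known $d$-dimensional space of $N\times N$ matrices. The numbers $d$, $p$ and $\kappa\ge2$ are fixed.

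**Assumption 2.1.** The $e_{it}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. They are independent of $(y_0,Z,\xi)$. Moreover
$$G\in\mathcal G=\Big\{H\in\mathbb W:\ \sum_{k\ge0}\|H^k\|\le\kappa\Big\}.$$

We condition on $(y_0,Z,\xi)$. The shocks may thus be nonstationary, and may depend in any way on the covariates and on the communities.

**Remark 1** (Relation to the NAR and CNAR models). NAR has $\mathbb W=\operatorname{span}(\tilde A,I)$, where $\tilde A$ is the row-normalized adjacency matrix. CNAR has $\mathbb W=\{UBU^\top+\beta I\}$, and
$$\|UBU^\top+\beta I\|_F^2=\|B+\beta I_K\|_F^2+(N-K)\beta^2. \tag{2.2}$$
For fixed $K$, a Frobenius error $\rho$ in $G$ therefore gives errors $O(\rho)$ in $B_1$ and $O(\rho/\sqrt N)$ in $\beta_2$.

**Remark 2** (Unknown communities). Suppose the partition is estimated from a network that is independent of $e$, and is correct with probability $1-\epsilon$. Our probability bounds for the confidence set then change by at most $\epsilon$. Abbe and Sandon (2015) give conditions for exact recovery in stochastic block models.

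### 2.2 A reformulation through variance inequalities

For $\vartheta=(H,g)$ define the residual
$$r_t(\vartheta)=y_t-Hy_{t-1}-Z_{t-1}g.$$
Suppose the transition matrix is $G'$. Keeping only the contributions of $e_t$ and $e_{t-1}$ gives, for all $v$, $v'$, $\vartheta$ and all shocks,
$$\mathbb E\{v^\top r_t(\vartheta)+v'^\top r_{t-1}(\vartheta)\}^2\ge\sigma^2\big\{\|v\|^2+\|v'+(G'-H)^\top v\|^2\big\}. \tag{2.3}$$
Now let $\vartheta=(G,\gamma)$ be the true value, and let $v,v'$ be orthogonal to the true loadings. The left side equals $\sigma^2(\|v\|^2+\|v'\|^2)$. A candidate $G'$ then violates (2.3) for one of $\pm v'$, unless $v^\top(G'-G)v'=0$.

We need not know which $\vartheta$, $v$ and $v'$ expose a false candidate. It suffices to check (2.3) over a family that contains them and is small enough to control uniformly.

## 3 Construction of the Confidence Set

Fix an integer $R\ge1$ and put $n=\lfloor(T-1)/(R+1)\rfloor$ and $n_0=\min(N,n)$. We assume $n_0>4R$. Split the first $Rn$ periods into consecutive blocks $I_1,\dots,I_R$ of length $n$. Let $t_0=Rn+1$ and $I_*=\{t_0+1,\dots,t_0+n\}$.

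### 3.1 First step: a subspace for removing the factors

Choose a subspace $\mathcal V_0\subset\mathbb R^N$ of dimension at most a fixed $m$, independently of the data. For CNAR, we take the span of $U$ and of $R$ independent standard Gaussian vectors. For $j=1,\dots,R$ set
$$\hat\Sigma_j(\vartheta)=\frac1n\sum_{t\in I_j}r_t(\vartheta)r_t(\vartheta)^\top,\qquad
\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{\hat\Sigma_j(\vartheta)v:\ \vartheta\in\mathbb W\times\mathbb R^p,\ v\in\mathcal V_{j-1}\}.$$
Since $\hat\Sigma_j$ is quadratic in $\vartheta$, the dimension of $\mathcal V_R$ is bounded by a constant.

### 3.2 Second step: checking the variance inequalities

For $N\times N$ matrices $\Phi,\Psi$, let $\mathcal X(\Phi,\Psi,\vartheta)$ be the $n\times N$ matrix whose rows are $\Phi r_t(\vartheta)+\Psi r_{t-1}(\vartheta)$, $t\in I_*$. Suppose the parameters are $(G',\sigma')$, and condition on the first $Rn$ periods. Then $\mathcal X$ is a fixed matrix plus $\sigma'\mathcal Le$. The known linear map $\mathcal L=\mathcal L(\Phi,\Psi,H,G')$ produces the rows
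$$\Phi\{e_t+(G'-H)w_{t-1}\}+\Psi\{e_{t-1}+(G'-H)w_{t-2}\},\qquad w_t=\sum_{k=0}^{t-t_0}G'^ke_{t-k}, \tag{3.1}$$
with $w_{t_0-1}=0$. For $H,G'\in\mathcal G$,
$$\mathcal L=(I_n\otimes[\Phi,\Psi])\,\mathcal T,\qquad\|\mathcal T\|\le C. \tag{3.2}$$

Let $W_1,\dots,W_d$ be a Frobenius-orthonormal basis of $\mathbb W$, and put $\tau=\kappa n_0^{-1/2}$. Split each $W\in\{\pm W_1,\dots,\pm W_d\}$ as $W^{\rm hi}+W^{\rm lo}$, where $W^{\rm hi}$ keeps the singular values above $\tau$. Factor each part as $\Phi^\top\Psi$, giving both factors the square roots of its singular values. We call the results *high pairs* and *low pairs*. They satisfy
$$\begin{aligned}
&\text{all pairs:}&&\|\Phi\|_4=\|\Psi\|_4\le1,\quad \|\Phi\|_F^2=\|\Psi\|_F^2\le\sqrt N;\\
&\text{high pairs:}&&\|\Phi\|_F^2\le1/\tau\le\sqrt n;\\
&\text{low pairs:}&&\|\Phi\|^2=\|\Psi\|^2\le\tau.
\end{aligned} \tag{3.3}$$

A *short-side projection* $\Pi$ is the map $X\mapsto(I-Q)X$ if $n\le N$, and $X\mapsto X(I-Q)$ otherwise. Here $Q$ is an orthogonal projector of rank $2R$ on $\mathbb R^{n_0}$. Put $\nu=\max(N,n)(n_0-2R)$.

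Given $c>0$, the set $\mathcal C$ consists of all $G'\in\mathcal G$ for which some $\sigma'>0$ satisfies the following conditions.

**(C1)** For every high pair, every $\vartheta\in\mathcal G\times\mathbb R^p$ and every $P=I-\hat O\hat O^\top$ with the columns of $\hat O$ in $\mathcal V_R$,
$$\|\mathcal X(\Phi P,\Psi P,\vartheta)\|_F^2\ge\sigma'^2\{\|\mathcal L\|_F^2-c\|\mathcal L\|_4^2\},\qquad \mathcal L=\mathcal L(\Phi P,\Psi P,H,G').$$

**(C2)** For every low pair, every $\vartheta\in\mathcal G\times\mathbb R^p$ and every $\Pi$,
$$\|\Pi\mathcal X(\Phi,\Psi,\vartheta)\|_F^2\ge\sigma'^2\{\|\Pi\mathcal L\|_F^2-c\sqrt n\},\qquad\mathcal L=\mathcal L(\Phi,\Psi,H,G').$$

**(C3)** For some $g$ and some $\Pi$,
$$\|\Pi\mathcal X(I,0,(G',g))\|_F^2\le\sigma'^2\{\nu+c\sqrt{Nn}\}.$$

The first two conditions are sample versions of (2.3). The third prevents $\sigma'$ from being too small. If $\sigma$ is known, we set $\sigma'=\sigma$ and omit (C3).

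## 4 Theoretical Properties

### 4.1 Coverage and radius for general networks

**Theorem 4.1** (Coverage). *For every $\alpha\in(0,1)$ there is $c=c(\alpha,d,p,m,R,\kappa)$ such that, under Assumption 2.1,*
$$\mathbb P(G\in\mathcal C)\ge1-\alpha$$
*for all shocks with at most $R$ factors. For the version with known $\sigma$, this holds for all shocks.*

Write $\operatorname{rad}(\mathcal C)=\sup_{G'\in\mathcal C}\|G'-G\|_F$, with value zero if $\mathcal C$ is empty. The next assumption is used only to bound this radius. The procedure does not use $\kappa_1$, $s$, $M$ or $\ell$.

**Assumption 4.2.** We have $\xi_t=\sigma\sqrt s\,Of_t$, where $s\ge1$, $O^\top O=I_M$, $M\le R$ and $T^{-1}\sum_t\|f_t\|^2\le\kappa_1$. With $P_0=I-OO^\top$ and $\Gamma_j=n^{-1}\sum_{t\in I_j}f_tf_t^\top$, the following hold.

(i) $\|P_0HP_0\|_F\ge\|H\|_F/\kappa_1$ for all $H\in\mathbb W$.

(ii) There are $\ell\le R$ and an $N\times m$ matrix $J$ with columns in $\mathcal V_0$ such that $\|J\|^2\le\kappa_1s$, $\|O^\top J\|\le\kappa_1$, and the $M$th singular value of
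$$\mathsf K=[\Gamma_1O^\top J,\ \Gamma_2\Gamma_1O^\top J,\ \dots,\ \Gamma_\ell\cdots\Gamma_1O^\top J]$$
is at least $1/\kappa_1$.

Part (i) says that removing the loadings does not remove the network. Part (ii) says that $\ell$ multiplications by the shock covariance, starting from $\mathcal V_0$, reach every factor. Define
$$\rho=\frac1{\sqrt T}\Big(1+\frac{N}{sT}\Big)\Big(1+\frac{N}{s^2T}\Big)^{\ell-1}. \tag{4.1}$$

**Theorem 4.3** (Radius). *Let Assumption 2.1 hold, fix $c$ and $\kappa_1$, and let $\min(N,T)\to\infty$. The following hold for both versions of $\mathcal C$.*

*(a) Suppose $\|H\|\le\kappa\min(N,T)^{-1/2}\|H\|_F$ for all $H\in\mathbb W$. Then $\operatorname{rad}(\mathcal C)=O_p(T^{-1/2})$, uniformly over all shocks with at most $R$ factors.*

*(b) For any $\mathbb W$, if Assumption 4.2 holds and $\rho\to0$, then $\operatorname{rad}(\mathcal C)=O_p(\rho)$.*

With $\kappa$ large enough, part (a) covers NAR on undirected networks with bounded degrees and no isolated nodes. Both coefficients then have confidence intervals of length $O_p((NT)^{-1/2})$, for any factor strengths and any ratio $N/T$. Community effects behave differently.

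### 4.2 The optimal rate for community effects

From now on $\mathbb W$ is the CNAR class, $K$ is fixed, and $\mathcal V_0$ is as in Section 3.1.

Fix $\Lambda_1\in\mathbb R^{K\times M}$ and an invertible $\Lambda_2\in\mathbb R^{M\times M}$. The *random-loading design* is (2.1) with
$$\xi_t=\sigma\sqrt s\,(U\Lambda_1+V\Lambda_2)f_t. \tag{4.2}$$
Here $f_t\sim N(0,I_M)$, $e_t\sim N(0,I_N)$, the $M$ columns of $V$ are $N(0,(I-UU^\top)/(N-K))$, and all these vectors are independent. Thus $\Lambda_1$ describes the community means of the loadings, and $\Omega=\Lambda_2^\top\Lambda_2$ their covariance within communities. Pervasive factors correspond to $s=N$.

The *depth* of the design is the observability index
$$\ell=\min\{j:\ \operatorname{rank}[\Lambda_1^\top,\Omega\Lambda_1^\top,\dots,\Omega^{j-1}\Lambda_1^\top]=M\}.$$
If it is finite, it is at most $M$, by the Cayley–Hamilton theorem.

**Theorem 4.4** (Upper bound for CNAR). *Let Assumption 2.1 hold, let $M\le R$, and let $\min(N,T)\to\infty$.*

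*(a) Suppose $\xi_t=\sigma\sqrt N\,Of_t$ with $O^\top O=I_M$, $T^{-1}\sum_t\|f_t\|^2\le\kappa_1$, $\Gamma_1\succeq I/\kappa_1$ and $\|U^\top O\|\le1-1/\kappa_1$. Then $\operatorname{rad}(\mathcal C)=O_p(T^{-1/2})$.*

*(b) In a random-loading design of finite depth $\ell$, if $s\ge1$ and $\rho\to0$, then $\operatorname{rad}(\mathcal C)=O_p(\rho)$, uniformly over $G\in\mathcal G$.*

*(c) For Lebesgue-almost every $(\Lambda_1,\Lambda_2)$, the depth is $\lceil M/K\rceil$.*

The matching lower bound holds for every design of finite depth, even when $\sigma$ and $\gamma$ are known.

**Theorem 4.5** (One more factor imitates a community effect). *Fix a design of finite depth $\ell$, and $\epsilon,\phi_0\in(0,1)$. There are $c_0>0$ and a unit vector $\bar u\in\mathbb R^K$ such that the following holds, with $u=U\bar u$, for all $N\ge2K$, $T\ge1$ and $s\ge1$.*

*Let $u^\top G=\phi u^\top$ with $|\phi|\le\phi_0$, and let $|b|\le c_0\min(1,\rho)$. The law of $(y_1,\dots,y_T)$ under the design with transition matrix $G$ is within total variation distance $\epsilon$ of its law under a second model (2.1). That model has transition matrix $G+buu^\top$, the same $\sigma$ and $\gamma$, standard Gaussian errors, and random shocks with at most $M+1$ factors that are independent of the errors.*

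Call a confidence set *honest* if it has coverage $1-\alpha$ under Assumption 2.1 for all shocks with at most $R$ factors.

**Corollary 4.6** (Optimality and the required series length). *Fix a design of finite depth $\ell$ with $M<R$, and let $\alpha<1/2$.*

*(a) Let $G=\beta I+b_0UU^\top$ with $\|G\|\le\phi_0<1-1/\kappa$. For each $\epsilon>0$ there is $c_0>0$ such that every honest set has radius at least $c_0\min(1,\rho)$ with probability at least $1-\alpha-\epsilon$.*

*(b) As $N\to\infty$, honest sets whose radius is $o_p(1)$ uniformly over $G\in\mathcal G$ exist if and only if*
$$T\gg\max\Big\{1,\ (N/s)^{2/3},\ \big(N^\ell/s^{2\ell-1}\big)^{2/(2\ell+1)}\Big\}. \tag{4.3}$$

**Remark 3** (Testing for network effects). Take $G=\beta I-buu^\top$ in Theorem 4.5. The second model then has $B_1=0$. A level-$\alpha$ test of $B_1=0$ that is valid for $M+1$ factors thus has power at most $\alpha+\epsilon$ against this effect. Conversely, reject when $\mathcal C$ contains no multiple of $I$. In the setting of Theorem 4.4(b), this test is consistent when $\|B_1\|_F/\rho\to\infty$, by (2.2).

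**Remark 4** (Relation to the two-step estimator). For $s=N$ we have $\rho\asymp T^{-1/2}$. Confidence sets for $B_1$ of radius $O_p((NT)^{-1/2})$ therefore cannot remain valid once a single further factor and serial dependence are allowed.

## 5 Summary

With independent homoskedastic idiosyncratic errors, valid inference on network effects does not require a model for the common shocks. In the random-loading CNAR design, its optimal accuracy is (4.1) and the required series length is (4.3).

Several questions remain. The method uses the covariance of the idiosyncratic errors, and we have not treated unknown node-specific variances. The radius bounds exclude shocks whose loadings are constant within communities, although coverage holds for them. We have not allowed $K$ to grow, or the communities to be only partly recoverable. Finally, the constant $c$ is not optimized, and we have not studied numerical implementation.

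## Appendix A: Proofs of the Upper Bounds

By scaling we take $\sigma=1$ in both appendices. For a fixed matrix $L$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for all $x>0$,
$$\mathbb P\big\{\big|\|Le\|^2-\|L\|_F^2\big|>C(\sqrt x\|L\|_4^2+x\|L\|^2)\big\}\le2e^{-x},\qquad \operatorname{Var}\|Le\|^2\le C\|L\|_4^4. \tag{A.1}$$
Lemmas A.1–A.3 are proved in Section A.4.

### A.1 Proof of Theorem 4.1

Condition on $\mathcal V_0$ and the first $Rn$ periods, and take $(G',\sigma')=(G,1)$.

The affine map $e\mapsto\mathcal X(\Phi P,\Psi P,\vartheta)$ is bilinear in $(1,H,g)$ and $P$. The matrix $P$ lies in the span of $I$ and the matrices $vv'^\top$ with $v,v'\in\mathcal V_R$. These affine maps therefore lie in a space of bounded dimension, and Lemma A.1 gives (C1). Lemma A.2 gives (C2). Neither lemma restricts the shocks.

If there are at most $R$ factors, some fixed $\Pi$ annihilates the matrix with rows $\xi_t$, $t\in I_*$. Then $\|\Pi\mathcal X(I,0,(G,\gamma))\|_F^2$ has mean $\nu$ and variance at most $C\nu$, which gives (C3). Take $c$ so large that each of these $4d+1$ events fails with probability at most $\alpha/(4d+1)$. ∎

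### A.2 Proof of Theorem 4.3

Let $G'\in\mathcal C$, with associated $\sigma'$. Put $\Delta=G'-G$, $\omega=(\sigma'^{-2}-1)_+$ and $\vartheta_0=(G,\gamma)$. The $O_p$ and $o_p$ terms below do not depend on $(G',\sigma')$. For a pair $(\Phi,\Psi)$, let $\mathcal L_0$ be the map with rows $\Phi e_t+\Psi e_{t-1}$. Note that $n\asymp T$.

**Step 1 (The error variance).** Apply Lemmas A.2 and A.3 to the pair $(N^{-1/4}I,0)$ and the map $\mathcal L(N^{-1/4}I,0,G',G)$. Uniformly in $G'$, $g$ and $\Pi$,
$$\|\Pi\mathcal X(I,0,(G',g))\|_F^2\ge\nu-C\sqrt N\|\Delta\|_F-O_p(\sqrt{Nn}).$$
Combine this with (C3), using $\nu\ge Nn/2$ and $\|\Delta\|_F\le2\kappa\sqrt N$. With probability tending to one, $\omega\le1$ and
$$\sqrt N\,\omega\le O_p(n^{-1/2})+C\|\Delta\|_F/n. \tag{A.2}$$
If $\sigma$ is known, then $\omega=0$.

**Step 2 (Low pairs).** We have $r_t(\vartheta_0)=\xi_t+e_t$. The matrix with rows $\Phi\xi_t+\Psi\xi_{t-1}$ has rank at most $2R$, so a fixed $\Pi$ annihilates it. By (A.1),
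$$\|\Pi\mathcal X(\Phi,\Psi,\vartheta_0)\|_F^2=\|\Pi\mathcal L_0\|_F^2+O_p(\sqrt n),\qquad\|\Pi\mathcal L_0\|_F^2\le2n\sqrt N.$$
Condition (C2) now gives
$$\|\Pi\mathcal L(\Phi,\Psi,G,G')\|_F^2-\|\Pi\mathcal L_0\|_F^2\le2\omega n\sqrt N+O_p(\sqrt n).$$
Lemma A.3, (A.2) and $\tau\to0$ yield
$$\langle W^{\rm lo},\Delta\rangle\le O_p(n^{-1/2})+o(1)\|\Delta\|_F. \tag{A.3}$$
In case (a), $W^{\rm lo}=W$ for every $W=\pm W_j$. Since $\|\Delta\|_F\le\sqrt d\max_j|\langle W_j,\Delta\rangle|$, this proves (a).

**Step 3 (A matrix $P$ that nearly removes the factors).** Assume the conditions of (b), and put
$$\chi=\sqrt T\rho,\qquad h=1+\frac N{s^2T},\qquad\eta^2=\frac{h^{\ell-1}}{sT}.$$
Then
$$N\eta^2\le\chi,\qquad sT\eta^2\le\chi,\qquad \sqrt T\eta^2\le\rho,\qquad\sqrt N\eta^2\le\rho. \tag{A.4}$$
The last inequality follows by multiplying the first two.

Set $J_0=J$ and $J_j=s^{-1}\{\hat\Sigma_j(\vartheta_0)-I\}J_{j-1}$ for $j\le\ell$. Their columns lie in $\mathcal V_R$. Let $F_j$ and $E_j$ have rows $f_t$ and $e_t$, $t\in I_j$. Expanding $\hat\Sigma_j$ gives
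$$J_j=O\Big\{\Gamma_jO^\top J_{j-1}+\frac{F_j^\top E_jJ_{j-1}}{n\sqrt s}\Big\}+D_j,\qquad
D_j=\frac{E_j^\top F_jO^\top J_{j-1}}{n\sqrt s}+\frac1s\Big(\frac{E_j^\top E_j}n-I\Big)J_{j-1}.$$
The matrix $E_j$ is independent of $J_{j-1}$, and $\|\Gamma_j\|\le C$. Hence, for each fixed unit vector $a$,
$$\mathbb E\|a^\top D_j\|^2\le\frac{C\,\mathbb E\|O^\top J_{j-1}\|_F^2}{sT}+\frac{C\,\mathbb E\|J_{j-1}\|_F^2}{s^2T},\qquad
\mathbb E\Big\|\frac{F_j^\top E_jJ_{j-1}}{n\sqrt s}\Big\|_F^2\le\frac{C\,\mathbb E\|J_{j-1}\|_F^2}{sT}.$$

We claim that $\mathbb E\|J_j\|_F^2\le Csh^j$ and $\mathbb E\|O^\top J_j\|_F^2\le C$. This holds for $j=0$. If it holds for $j-1$, then
$$\mathbb E\|a^\top D_j\|^2\le\frac{Ch^{j-1}}{sT},\qquad\mathbb E\|O^\top J_j-\Gamma_jO^\top J_{j-1}\|_F^2\le\frac{Ch^{j-1}}T=o(1). \tag{A.5}$$
It follows that $\mathbb E\|J_j\|_F^2\le C+CNh^{j-1}/(sT)\le Csh^j$, which completes the induction.

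By (A.5), $\hat{\mathsf K}=O^\top[J_1,\dots,J_\ell]$ equals $\mathsf K+o_p(1)$. With probability tending to one it has a right inverse $\hat{\mathsf K}^+$ of norm at most $2\kappa_1$. Define
$$\hat O=[J_1,\dots,J_\ell]\hat{\mathsf K}^+=O+D,\qquad D=P_0[D_1,\dots,D_\ell]\hat{\mathsf K}^+,\qquad P=I-\hat O\hat O^\top.$$
This $P$ is allowed in (C1) and depends only on the first $Rn$ periods. Since $\hat O^\top O=I$, we have $PO=-D$. By (A.4) and (A.5), for every nonrandom matrix $Y$,
$$\|YD\|_F=O_p(\eta\|Y\|_F),\qquad\|\hat O\|^2=O_p(\chi). \tag{A.6}$$

**Step 4 (High pairs).** By (3.3), (A.4) and (A.6), $\|\Phi\hat O\|_F^2=O_p(1+\eta^2\sqrt n)=O_p(1)$. Therefore
$$\|\Phi P\|_4^2=O_p(\chi),\qquad\|\Phi P\|_F^2=O_p(\sqrt N+\chi),$$
and likewise for $\Psi$. In this step $\mathcal L_0$ refers to the pair $(\Phi P,\Psi P)$, and $\mathcal L=\mathcal L(\Phi P,\Psi P,G,G')$. By (3.2), both $\|\mathcal L_0\|_4^2$ and $\|\mathcal L\|_4^2$ are $O_p(\chi\sqrt n)$, and $\|\mathcal L_0\|^2=O_p(\chi)$.

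We have $\mathcal X(\Phi P,\Psi P,\vartheta_0)=\mathsf M+\mathcal L_0e$, where $\mathsf M$ has rows $-\sqrt s(\Phi Df_t+\Psi Df_{t-1})$. Thus
$$\|\mathsf M\|_F^2=O_p(sT\eta^2\sqrt n)=O_p(\chi\sqrt n).$$
Conditionally on the first $Rn$ periods, the cross term $\langle\mathsf M,\mathcal L_0e\rangle$ has mean zero and standard deviation at most $\|\mathsf M\|_F\|\mathcal L_0\|$. With (A.1), this gives
$$\|\mathcal X(\Phi P,\Psi P,\vartheta_0)\|_F^2=\|\mathcal L_0\|_F^2+O_p(\chi\sqrt n).$$
Keeping only the coefficients of $e_t$ and $e_{t-1}$ in (3.1), we also have
$$\|\mathcal L\|_F^2\ge n\{\|\Phi P\|_F^2+\|\Phi P\Delta+\Psi P\|_F^2\}\ge\|\mathcal L_0\|_F^2+2n\langle PW^{\rm hi}P,\Delta\rangle.$$
Insert both displays in (C1) and use (A.2). We obtain
$$\langle PW^{\rm hi}P,\Delta\rangle\le\omega\,O_p(\sqrt N+\chi)+O_p(\rho)\le O_p(\rho)+o_p(1)\|\Delta\|_F. \tag{A.7}$$

**Step 5 (Conclusion).** The matrix $P$ need not be close to $P_0$ in norm, but it acts like $P_0$ in (A.7). For nonrandom $Y$ with $\|Y\|_F\le1$, (A.4) and (A.6) give
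$$\hat O^\top Y\hat O-O^\top YO=O^\top YD+D^\top YO+D^\top YD=O_p(\eta+\sqrt N\eta^2)=o_p(1).$$
Writing $W'=W^{\rm hi}$, we have
$$\langle PW'P,W_k\rangle=\langle W',W_k\rangle-\operatorname{tr}\{\hat O^\top(W'^\top W_k+W_kW'^\top)\hat O\}+\langle\hat O^\top W'\hat O,\hat O^\top W_k\hat O\rangle.$$
This equals $\langle P_0W'P_0,W_k\rangle+o_p(1)$. Since $\Delta\in\mathbb W$, we may replace $P$ by $P_0$ in (A.7).

Also $\|W^{\rm lo}-P_0W^{\rm lo}P_0\|_F\le2\sqrt R\,\tau\to0$. Adding (A.3), and using both signs of $W_j$, gives
$$|\langle W_j,P_0\Delta P_0\rangle|\le O_p(\rho)+o_p(1)\|\Delta\|_F.$$
By Assumption 4.2(i),
$$\kappa_1^{-2}\|\Delta\|_F^2\le\langle\Delta,P_0\Delta P_0\rangle\le\sqrt d\,\|\Delta\|_F\{O_p(\rho)+o_p(1)\|\Delta\|_F\}.$$
This proves (b). ∎

### A.3 Proof of Theorem 4.4

We first show that $U^\top P_0U\succeq c_1I$, with $c_1>0$, implies Assumption 4.2(i). Let $H=UBU^\top+\beta I$. On the orthogonal complement of the columns of $U$ and $O$, the matrix $P_0HP_0$ equals $\beta I$. Hence $|\beta|\sqrt{N-K-M}\le\|P_0HP_0\|_F$. Moreover
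$$c_1\|B\|_F\le\|P_0UBU^\top P_0\|_F\le\|P_0HP_0\|_F+|\beta|\sqrt N.$$
Together these give $\|H\|_F\le C\|P_0HP_0\|_F$.

(a) The bound on $\|U^\top O\|$ gives (i). Let $J$ consist of the $R$ Gaussian vectors, padded with zero columns. Then $\|J\|^2=O_p(N)$, and the nonzero part of $O^\top J$ is a standard Gaussian $M\times R$ matrix. So (ii) holds with $s=N$ and $\ell=1$, with probability arbitrarily close to one once $\kappa_1$ is enlarged. Apply Theorem 4.3(b).

(b) Let $\Lambda_0=U\Lambda_1+V\Lambda_2$ and $\hat\Gamma=\Lambda_0^\top\Lambda_0$. Then $\hat\Gamma\to\Gamma=\Lambda_1^\top\Lambda_1+\Omega$ in probability. Use $O=\Lambda_0\hat\Gamma^{-1/2}$, the factors $\hat\Gamma^{1/2}f_t$, and $J=[U,0]$. In probability, and omitting zero columns,
$$U^\top P_0U\to(I+\Lambda_1\Omega^{-1}\Lambda_1^\top)^{-1},\qquad \mathsf K\to\Gamma^{1/2}[\Lambda_1^\top,\Gamma\Lambda_1^\top,\dots,\Gamma^{\ell-1}\Lambda_1^\top].$$
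The range of $\Gamma-\Omega$ lies in that of $\Lambda_1^\top$. By induction on the number of blocks, replacing $\Gamma$ by $\Omega$ inside the brackets leaves their column span unchanged. The limit of $\mathsf K$ therefore has rank $M$. Assumption 4.2 holds with probability tending to one, and Theorem 4.3(b) applies conditionally on $(V,f)$.

(c) Counting columns gives $\ell\ge\ell_0=\lceil M/K\rceil$. Partition $\{1,\dots,M\}$ into $K$ possibly empty sets of size at most $\ell_0$, and let the rows of $\Lambda_1$ be their indicators. Let $\Lambda_2$ be diagonal with distinct positive entries. Vandermonde determinants show that the depth is then $\ell_0$. So some $M\times M$ minor at depth $\ell_0$ is a nonzero polynomial in $(\Lambda_1,\Lambda_2)$, and it vanishes only on a null set. ∎

### A.4 Technical lemmas

**Lemma A.1.** *Let $(\mu,L)$ range over a fixed linear space of dimension $k$. With probability at least $1-\alpha$, simultaneously over this space,*
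$$\|\mu+Le\|^2\ge\|L\|_F^2-Ck\alpha^{-1/2}\|L\|_4^2.$$

*Proof.* Let $Q$ project onto the span of all the vectors $\mu$, so that $\operatorname{rank}Q\le k$. Then $\|\mu+Le\|^2\ge\|(I-Q)Le\|^2$. The right side has mean at least $\|L\|_F^2-k\|L\|^2$ and standard deviation at most $C\|L\|_4^2$.

After centering, these variables lie in a subspace of $L^2(\mathbb P)$ of dimension at most $k^2$. Let $(\zeta_i)$ be an orthonormal basis of it. Each centered variable is bounded in absolute value by its standard deviation times $(\sum_i\zeta_i^2)^{1/2}$. By Markov's inequality, $\sum_i\zeta_i^2\le k^2/\alpha$ with probability at least $1-\alpha$. ∎

In the next two lemmas, $\|\Phi\|_4,\|\Psi\|_4\le1$ and $\|\Phi\|^2,\|\Psi\|^2\le\tau$. We transpose the data matrices if $n>N$, so that they have $n_0$ rows and $\Pi X=(I-Q)X$. For a unit vector $a\in\mathbb R^{n_0}$, define $\mathcal L_a$ by $\mathcal L_ae=(\mathcal Le)^\top a$.

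**Lemma A.2.** *Under Assumption 2.1, conditionally on the first $Rn$ periods and uniformly over all shocks,*
$$\sup_{\vartheta\in\mathcal G\times\mathbb R^p,\ \Pi}\big\{\|\Pi\mathcal L(\Phi,\Psi,H,G)\|_F^2-\|\Pi\mathcal X(\Phi,\Psi,\vartheta)\|_F^2\big\}_+=O_p(\sqrt n).$$
*The bound holds for all $N,T$ with $n_0>4R$.*

*Proof.* Write $\mathcal X=\mathsf M+\mathsf N$ with $\mathsf N=\mathcal Le$. The matrix $\mathsf M$ lies in a fixed space $\mathbb M$ of dimension $k\le1+d+p$. Put $X=\Pi\mathsf M/\|\Pi\mathsf M\|_F$, or $X=0$ if $\Pi\mathsf M=0$. Then
$$\|\Pi\mathcal X\|_F^2\ge\|\Pi\mathsf N\|_F^2-\langle X,\mathsf N\rangle^2. \tag{A.8}$$

The space $(\mathbb W,\|\cdot\|)$ has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Since $\mathcal L$ is affine in $H$, it is a combination with bounded coefficients of $d+1$ fixed maps of the form (3.2). By polarization for the first term of (A.8), and linearity for the second, it suffices to treat one fixed map of that form.

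*The first term.* We have $\|\mathcal L_a\|^2\le C\tau$. If $n\le N$, then $\mathcal L_a=[\Phi,\Psi](a^\top\otimes I)\mathcal T$, so $\|\mathcal L_a\|_4\le C$. If $n>N$, then $\mathcal L_a$ has $n$ rows, so $\|\mathcal L_a\|_4^4\le Cn\tau^2$. In both cases $\|\mathcal L_a\|_4^2\le C\sqrt{n/n_0}$.

Apply (A.1) on a $1/4$-net of the unit sphere with at most $9^{n_0}$ points, taking $x$ to be a large multiple of $n_0$. This gives $\|\mathsf N\mathsf N^\top-\mathbb E\mathsf N\mathsf N^\top\|=O_p(\sqrt n)$. The trace of this difference is also $O_p(\sqrt n)$, because $\|\mathcal L\|_4^4\le Cn$. As $Q$ has rank $2R$,
$$\sup_\Pi\big|\|\Pi\mathsf N\|_F^2-\|\Pi\mathcal L\|_F^2\big|=O_p(\sqrt n).$$

*The second term.* For $\lambda\ge1$, consider the compact set
$$\mathcal K_\lambda=\{\mathsf M\in\mathbb M:\ \|\mathsf M\|_F\le\lambda,\ \|\Pi\mathsf M\|_F\le1\text{ for some }\Pi\}.$$
It spans $\mathbb M$. Choose $\mathsf M_1,\dots,\mathsf M_k\in\mathcal K_\lambda$ with maximal absolute determinant, and choose $X_j=(I-Q_j)\mathsf M_j$ with $\|X_j\|_F\le1$. By Cramer's rule, each $\mathsf M\in\mathcal K_\lambda$ equals $\sum_jc_j\mathsf M_j$ with $|c_j|\le1$. If $X=(I-Q)\mathsf M$ has $\|X\|_F\le1$, then
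$$X-\sum_jc_jX_j=\sum_jc_jQ_j\mathsf M_j-Q\mathsf M$$
has rank at most $2R(k+1)$ and Frobenius norm at most $k+1$. Its rows lie in the span of the rows of the matrices in $\mathbb M$. This is a fixed space of dimension at most $kn_0$. Let $Q_*$ project onto it. Then
$$|\langle X,\mathsf N\rangle|\le\sum_j|\langle X_j,\mathsf N\rangle|+C\|\mathsf NQ_*\|.$$
For fixed $Y$ with $\|Y\|_F\le1$, the variable $\langle Y,\mathsf N\rangle$ has sub-Gaussian norm at most $C\sqrt\tau$. Nets in dimensions $n_0$ and $kn_0$ show that the right side is $O_p(\sqrt{\tau n_0})$.

The probability bound does not depend on $\lambda$, and the sets $\mathcal K_\lambda$ increase. Letting $\lambda\to\infty$ gives $\sup\langle X,\mathsf N\rangle^2=O_p(\tau n_0)=O_p(\sqrt n)$. ∎

**Lemma A.3.** *For $H,G'\in\mathcal G$, $\Delta=G'-H$ and every $\Pi$,*
$$\|\Pi\mathcal L(\Phi,\Psi,H,G')\|_F^2\ge\|\Pi\mathcal L_0\|_F^2+2n\langle\Phi^\top\Psi,\Delta\rangle-C(1+n\|\Phi\|\|\Psi\|)\|\Delta\|_F.$$

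*Proof.* Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_1$ has rows $\Phi\Delta w_{t-1}+\Psi\Delta w_{t-2}$. Dropping $\|\Pi\mathcal L_1\|_F^2$ gives
$$\|\Pi\mathcal L\|_F^2\ge\|\Pi\mathcal L_0\|_F^2+2\langle\mathcal L_0,\mathcal L_1\rangle-2\sum_a\langle(\mathcal L_0)_a,(\mathcal L_1)_a\rangle,$$
where $a$ runs over an orthonormal basis of the range of $Q$. In row $t$, the two maps share only $e_{t-1}$. Hence $\langle\mathcal L_0,\mathcal L_1\rangle=n\langle\Phi^\top\Psi,\Delta\rangle$.

If $n>N$, the same observation shows that each summand equals $n\,a^\top\Phi\Delta\Psi^\top a$. If $n\le N$, factoring both maps as in (3.2) bounds each summand by
$$C\big\|[\Phi,\Psi]^\top[\Phi\Delta,\Psi\Delta]\big\|_*\le C\|[\Phi,\Psi]\|_4^2\|\Delta\|_F\le C\|\Delta\|_F.$$
There are $2R$ summands, so the claim follows. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Proof of Theorem 4.5

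We add a weak factor that is hard to see from the community averages. We show that it can imitate a community effect, and then that it is nearly undetectable.

**Step 1 (The extra factor).** By the minimality of $\ell$, some $z'\ne0$ satisfies $\Lambda_1\Omega^jz'=0$ for $0\le j\le\ell-2$. Let $z$ be the unit vector proportional to $\Omega^{-1}z'$. Then
$$\Lambda_1\Omega^jz=0\quad(1\le j\le\ell-1),\qquad\Lambda_1z\ne0. \tag{B.1}$$
The last statement holds because otherwise the rank condition at depth $\ell$ would force $z=0$.

Put $\bar u=\Lambda_1z/\|\Lambda_1z\|$ and $\Lambda=\sqrt s(U\Lambda_1+V\Lambda_2)$. For $0\le\delta\le1$, let $\mathbb P_\delta$ be the law of the data with transition matrix $G$ and shocks
$$\xi_t^\delta=\Lambda f_t+\sqrt\delta\,V\Lambda_2z\,f_t^*,$$
where the $f_t^*$ are new independent standard Gaussians. Thus $\mathbb P_0$ is the law under the design.

**Step 2 (Imitation).** With $\tilde f_t=f_t+\sqrt{\delta/s}\,zf_t^*$, we have
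$$\xi_t^\delta=\Lambda\tilde f_t-\sqrt\delta\,\|\Lambda_1z\|\,uf_t^*.$$
Given $\tilde f_t$, the variance of $f_t^*$ is $(1+\delta/s)^{-1}\ge1/2$. Hence $\xi_t^\delta=\xi_t^\circ+\sqrt\upsilon\,ug_t$, with $\upsilon\ge\delta\|\Lambda_1z\|^2/2$. Here $\xi_t^\circ\in\operatorname{span}(\Lambda,u)$, and the $g_t$ are independent standard Gaussians, independent of $(\xi^\circ,e)$.

Let $\zeta_t=u^\top e_t+\sqrt\upsilon g_t$. Since $u^\top G=\phi u^\top$,
$$u^\top y_{t-1}=m_t+(\mathsf T\zeta)_t,\qquad(\mathsf T\zeta)_t=\sum_{k=0}^{t-2}\phi^k\zeta_{t-1-k},\qquad\|\mathsf T\|\le(1-\phi_0)^{-1},$$
where $m_t$ is a function of $(y_0,Z,\xi^\circ)$. Therefore
$$y_t=(G+buu^\top)y_{t-1}+Z_{t-1}\gamma+\xi_t^\circ-bm_tu+(I-uu^\top)e_t+u\{(I-b\mathsf T)\zeta\}_t.$$

The Gaussian vector $(I-b\mathsf T)\zeta$ is independent of $\xi^\circ$ and of all $(I-uu^\top)e_t$. Suppose $|b|\le c_1\delta$, for a small constant $c_1$. Its covariance is then at least
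$$(1+\upsilon)\{1-|b|/(1-\phi_0)\}^2I\succeq I.$$
So it has the law of $\zeta'+\zeta''$, for independent Gaussian vectors with $\zeta'\sim N(0,I_T)$. Take $(I-uu^\top)e_t+u\zeta'_t$ as the new errors, and $\xi_t^\circ+u(\zeta_t''-bm_t)$ as the new shocks. These shocks lie in $\operatorname{span}(\Lambda,u)$. Thus $\mathbb P_\delta$ is exactly the law of a second model of the kind stated in the theorem.

It remains to prove
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le C\delta(1+1/\rho). \tag{B.2}$$
The theorem then follows by taking $\delta$ to be a small multiple of $\epsilon\min(1,\rho)$.

**Step 3 (The score).** Put $N'=N-K$ and $\theta=\sqrt{s/N'}$. Let $U_\perp$ be an orthonormal basis of the complement of $U$, and write $V=U_\perp\tilde V/\sqrt{N'}$. Let $F$ have rows $f_t$, and set
$$\bar F=[F,f^*],\qquad\bar\Lambda=[\Lambda_2,\ \sqrt{\delta/s}\,\Lambda_2z].$$
In the basis $(U,U_\perp)$, the vectors $\xi^\delta_t+e_t$ form the rows of $\sqrt sF\Lambda_1^\top+E_0$ and of
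$$X=\theta\,\bar F\bar\Lambda^\top\tilde V^\top+E\in\mathbb R^{T\times N'}.$$
All entries of $\bar F$, $\tilde V$, $E_0$ and $E$ are independent standard Gaussians. The data are a function of $\mathcal O=(F\Lambda_1^\top,X)$ and the independent matrix $E_0$. So it suffices to prove (B.2) for the law of $\mathcal O$.

Given $(F,\tilde V)$, the rows of $X$ are independent Gaussians with covariance $I+\delta vv^\top$, where $v=\tilde V\Lambda_2z/\sqrt{N'}$. By the heat equation, the $\delta$-derivative of their density is half the sum over rows of its second derivative along $v$. Write this density as an average over $f^*$ of shifted standard Gaussian densities, and differentiate under the average. The score of $\mathcal O$ is then $\frac12\mathbb E_\delta(S\mid\mathcal O)$, where
$$S=\|Ev\|^2-T\|v\|^2.$$
Integrating the absolute derivative of the density gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le\frac\delta4\sup_{\delta'\le1}\|\mathbb E_{\delta'}(S\mid\mathcal O)\|_{L^2}. \tag{B.3}$$

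Fix $\delta\le1$, and write $Y\simeq Y'$ if $\mathbb E_\delta(Y-Y'\mid\mathcal O)=0$. We shall find $S'\simeq S$ with a much smaller $L^2$ norm.

**Step 4 (Identities for conditional expectations).** For a linear form $x$ in the entries of $(\bar F,\tilde V,E)$, let $\partial_x$ be the derivative along its coefficient vector. For a polynomial $\psi$, put $x\diamond\psi=x\psi-\partial_x\psi$. Gaussian integration by parts reads $\mathbb E\{(x\diamond\psi)\varphi\}=\mathbb E(\psi\,\partial_x\varphi)$.

The Wick product is $[\![x^1\cdots x^k]\!]=x^1\diamond\cdots\diamond x^k\diamond1$, extended linearly to polynomials. We use three standard facts (Janson, 1997, Chapter 3).

- The Wick product is symmetric and multilinear.
- $\partial_x[\![x^1\cdots x^k]\!]=\sum_i\operatorname{Cov}(x,x^i)\,[\![\prod_{j\ne i}x^j]\!]$.
- For independent standard Gaussians $g_i$, we have $\mathbb E(\sum c_{i_1\dots i_k}[\![g_{i_1}\cdots g_{i_k}]\!])^2\le k!\sum c_{i_1\dots i_k}^2$.

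Let $a_0=\Lambda_2z$. For even $j$ put $x_j=\tilde Va_j$ and $a_{j+1}=\bar\Lambda^\top a_j$. For odd $j$ put $x_j=\bar Fa_j$ and $a_{j+1}=\bar\Lambda a_j$. The vectors $a_j$, $j\le2\ell-1$, are bounded. Pad each $x_j$ with zeros, so that it is indexed by the disjoint union of the $T$ times and the $N'$ coordinates. On this index set let
$$\mathbf E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$

By induction, the first $M$ entries of $a_{2i-1}$ form a vector in $\operatorname{span}(\Omega z,\dots,\Omega^iz)$. By (B.1), $\Lambda_1$ annihilates this vector for $i\le\ell-1$. Hence $\partial_{x_{j,\alpha}}(F\Lambda_1^\top)=0$ for all $j\le2\ell-2$ and every index $\alpha$. For a smooth compactly supported function $\varphi$ of $\mathcal O$, the chain rule therefore gives
$$\partial_{x_{j,\alpha}}\varphi=\theta\sum_\beta x_{j+1,\beta}\,\partial_{\mathbf E_{\alpha\beta}}\varphi,\qquad j\le2\ell-2.$$
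Multiply by a polynomial $\psi$, take expectations, and integrate by parts on both sides. Since $\varphi$ is arbitrary,
$$x_{j,\alpha}\diamond\psi\simeq\theta\sum_\beta\mathbf E_{\alpha\beta}\diamond(x_{j+1,\beta}\,\psi),\qquad j\le2\ell-2. \tag{B.4}$$

Define the path sums and cycle sums
$$S_{jk}=S_{kj}=\theta^{j+k}[\![x_j^\top\mathbf E^{j+k+2}x_k]\!],\qquad Y_i=[\![\operatorname{tr}(E^\top E)^i]\!].$$
Directly from the definition of $S$,
$$N'S=S_{00}+\|a_0\|^2Y_1.$$

Apply (B.4) with $\psi=[\![(\mathbf E^{j+k+2}x_k)_\alpha]\!]$, and sum over $\alpha$. On the right side, use $x_{j+1,\beta}\psi=x_{j+1,\beta}\diamond\psi+\partial_{x_{j+1,\beta}}\psi$. The first term lengthens the path. The second vanishes unless $j+1$ and $k$ have the same parity, and in that case it closes the path into a cycle. Thus, for $j\le2\ell-2$,
$$S_{jk}\simeq S_{j+1,k}+\mathbf 1\{j+k\text{ odd}\}\,(a_{j+1}^\top a_k)\,\theta^{j+k+1}Y_{(j+k+3)/2}.$$
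Raise the first index to $2k-1$, and then the second by symmetry. For each $1\le k\le\ell$ we obtain
$$S\simeq\frac1{N'}\Big\{S_{2k-1,2k-1}+\sum_{i=1}^{2k}c_i\,\theta^{2i-2}Y_i\Big\},\qquad|c_i|\le C. \tag{B.5}$$

**Step 5 (Counting).** The sum $S_{2k-1,2k-1}$ runs over $T^{2k+1}N'^{2k}$ paths, and $Y_i$ runs over $(TN')^i$ closed paths. In each sum, distinct paths give distinct ordered tuples of Gaussian variables. Put $q_1=sT/N$ and $q_2=s^2T/N$. Conditional expectation is an $L^2$ contraction, and $N'\asymp N$. So (B.5) and the norm bound for Wick products give
$$\|\mathbb E_\delta(S\mid\mathcal O)\|_{L^2}^2\le C\Big\{Tq_1^2q_2^{2k-2}+s^{-2}\sum_{i=1}^{2k}q_2^i\Big\}. \tag{B.6}$$
Since $q_1\le q_2$, there are three cases.

- If $q_2\le1$, take $k=\ell$. Then $Tq_1^2q_2^{2\ell-2}\asymp\rho^{-2}$, and the second term of (B.6) is bounded.
- If $q_1\le1<q_2$, take $k=1$. Then $Tq_1^2\asymp\rho^{-2}$, and $s^{-2}(q_2+q_2^2)=T/N+q_1^2\le2$.
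- If $q_1>1$, use $\mathbb ES^2=2T\,\mathbb E\|v\|^4\le CT$ and $T\asymp\rho^{-2}$.

In every case the left side of (B.6) is at most $C(1+\rho^{-2})$. With (B.3), this proves (B.2). ∎

### B.2 Proof of Corollary 4.6

(a) Every vector in the span of $U$ is a left eigenvector of $G$. Take $b=c_0\min(1,\rho)$ in Theorem 4.5, decreasing $c_0$ so that $\phi_0+c_0\le1-1/\kappa$. Then $G+buu^\top\in\mathcal G$.

Conditioning on the shocks shows that an honest set contains $G+buu^\top$ with probability at least $1-\alpha$ under the second model. It therefore contains this matrix with probability at least $1-\alpha-\epsilon$ under the design with transition matrix $G$. On that event its radius is at least $b$.

(b) Since $s\ge1$,
$$\rho\asymp\frac1{\sqrt T}+\frac N{sT^{3/2}}+\frac{N^\ell}{s^{2\ell-1}T^{\ell+1/2}}.$$
Hence (4.3) is equivalent to $\rho\to0$. Sufficiency follows from Theorems 4.1 and 4.4(b). Necessity follows from part (a) with $G=0$. ∎
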